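# Ranked to Be Fair: The Exact Price of Uncalibrated Scores in Set-Valued Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an expected size constraint alone, the best set-valued classifier depends only on the order of the class probabilities. Cohen, Denis and Hebiri added a demographic parity constraint and proposed two procedures that run on unlabeled data. One is asymptotically optimal when the probabilities are estimated accurately. The other uses only their order and has no risk guarantee. We determine how far such procedures can be improved when the score is correct only up to an unknown monotone link. Matching the risk of the fair oracle requires multiplying the expected size by an explicit constant $H(\pi)$ of the group proportions, and this factor suffices. It is the harmonic number $H_m$ for $m$ equal groups, and it is below $2$ for any two groups. For equal groups we also find the exact trade-off between size and excess risk. The optimal procedure needs no solver and has finite-sample guarantees. In contrast, the existing two-step procedure has worst-case excess risk exactly $1-\sum_s\pi_s^2$, however much extra size it is given.

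## 1 Introduction

A set-valued classifier returns a list of candidate labels and errs when the list misses the true one. Under a bound $\beta$ on the expected length of the list, the optimal rule keeps the labels whose conditional probability exceeds a threshold (Denis and Hebiri, 2017). Applying the same increasing map to all the probabilities leaves this rule unchanged. A score with the right order, together with unlabeled data, is therefore as good as the true probabilities.

Cohen, Denis and Hebiri (2025), hereafter CDH, also require demographic parity (DP): each label must be listed equally often in every sensitive group. They give two post-processing methods based on unlabeled data. The first solves a Lagrangian problem, and its excess-risk bound involves the distance between the score and the true probabilities (their Theorem 3.2). The second, called *size-to-fairness*, thresholds the score and then equalizes the inclusion rates. It uses only the order of the scores. CDH note that it is suboptimal (their Remark 4.1), without quantifying the loss.

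In this paper, we ask what the best guarantee is when only the order of the scores can be trusted. Under DP, listing a label in one group forces it to be listed in all groups. One must then compare a label that ranks high in a few groups with a label that ranks lower in many, and the order does not settle this comparison. We show that the resulting uncertainty can be paid for with size, and we compute the exact price.

### 1.1 Related Work

Post-processing for multiclass DP is studied by Denis et al. (2024), Xian et al. (2023) and Chzhen et al. (2025), starting from estimates of the class probabilities. Xian et al. bound the excess risk by the $L^1$ error of the score and suggest recalibrating it with labeled data. Bachmat and Livni Navon (2026) study the price of fairness under a resource constraint, by comparing fair and unconstrained allocations. Our benchmark is the fair oracle itself. We know of no earlier risk bound for the size-to-fairness method, nor of a lower bound for fair prediction sets built from uncalibrated scores.

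We use ideas from three lines of work.

- Averaging group-wise quantile functions is the Wasserstein barycenter approach to DP (Chzhen et al., 2020; Le Gouic et al., 2020; Gaucher et al., 2023). Feldman et al. (2015) take their median. Our procedure uses all their weighted order statistics.
- Maximizing a cardinal objective from ordinal data is the subject of distortion in voting (Procaccia and Rosenschein, 2006), where Boutilier et al. (2015) use harmonic weights.
- The expression defining $H(\pi)$ also gives the optimal competitive ratio for online booking (Ball and Queyranne, 2009), with fares in place of our levels. Our lower bound adapts their nested scenarios. The upper bound needs a different argument, because here one label can take several values across scenarios.

### 1.2 Main contributions

**i)** For all group proportions $\pi$ and all $\beta$, the least size factor with which a label-free procedure can match the fair oracle is an explicit constant $H(\pi)$. With no extra size, the best guaranteed fraction of the oracle's coverage is $1/H(\pi)$.

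**ii)** For $m$ equal groups and $\beta$ a multiple of $m$, we characterize all achievable combinations of size factor, multiplicative loss and additive loss.

**iii)** We give a data-driven version whose excess risk depends on the score only through its best monotone recalibration, which is never estimated.

**iv)** We compute the worst case of the size-to-fairness method. It guarantees only a fraction $\min_s\pi_s$ of the oracle's coverage. For equal groups, our procedure improves this from $1/m$ to $1/H_m$, which is optimal.

### 1.3 Paper Outline

Section 2 sets up the problem. Section 3 contains the main theorem and the optimal procedure, and Section 4 its data-driven version. Section 5 analyzes the two-step method, and Section 6 concludes. Proofs are in the Appendix.

## 2 General Framework

### 2.1 Statistical setting

Let $(X,S,Y)\in\mathcal X\times[m]\times[K]$ have law $\mathbb P$, with $m\ge2$. Write $\pi_s=\mathbb P(S=s)>0$, $\pi_{\min}=\min_s\pi_s$ and $\pi(T)=\sum_{s\in T}\pi_s$. The class probabilities are $p_k(x,s)=\mathbb P(Y=k\mid X=x,S=s)$.

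A set-valued classifier $\Gamma:\mathcal X\times[m]\to2^{[K]}$ has expected size, coverage and risk
$$\mathcal T(\Gamma)=\mathbb E|\Gamma(X,S)|,\qquad C(\Gamma)=\mathbb P(Y\in\Gamma(X,S)),\qquad R(\Gamma)=1-C(\Gamma).$$
As in CDH, its unfairness is
$$\mathcal U(\Gamma)=\max_{k,s,s'}\big|\mathbb P(k\in\Gamma(X,S)\mid S=s)-\mathbb P(k\in\Gamma(X,S)\mid S=s')\big|,$$
and $\Gamma$ is *DP-fair* if $\mathcal U(\Gamma)=0$. For $0<\beta<K$, the fair oracle has coverage and risk
$$C^*_\beta=\sup\{C(\Gamma):\ \mathcal U(\Gamma)=0,\ \mathcal T(\Gamma)\le\beta\},\qquad R^*_\beta=1-C^*_\beta .$$

We are given a score $f=(f_1,\dots,f_K)$, where $f_k:\mathcal X\times[m]\to\mathbb R$.

**Assumption 1 (Continuity).** For all $k,s$, the function $\bar F_{k,s}(t)=\mathbb P(f_k(X,S)>t\mid S=s)$ is continuous.

**Assumption 2 (Monotone link).** There is a non-decreasing $\varphi:\mathbb R\to[0,1]$ such that $p_k=\varphi\circ f_k$ for all $k$.

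An *instance* is a pair $(\mathbb P,f)$ satisfying both assumptions.

**Definition 2.1.** A *label-free procedure* is any map that takes $f$, $\beta$ and the law of $(X,S)$, and returns a DP-fair classifier $\Gamma$. For fixed $\pi$ and $\beta$, it *achieves* $(\alpha,\rho,\varepsilon)$ if
$$\mathcal T(\Gamma)\le\alpha\beta\qquad\text{and}\qquad C(\Gamma)\ge\rho\,C^*_\beta-\varepsilon$$
for every $K>\beta$ and every instance with group proportions $\pi$.

Such a procedure has unlimited unlabeled data and computing time, but does not know $\varphi$. For $\rho=1$, the second condition reads $R(\Gamma)\le R^*_\beta+\varepsilon$.

### 2.2 Optimal predictor

For $u\in(0,1)$, let $q_{k,s}(u)=\sup\{t:\bar F_{k,s}(t)\ge u\}$. Set $q_{k,s}(0)=+\infty$ and $q_{k,s}(1)=-\infty$. Under Assumption 1, each $b\in[0,1]^K$ defines a DP-fair classifier of size $\sum_kb_k$:
$$\Gamma_b(x,s)=\{k:\ f_k(x,s)\ge q_{k,s}(b_k)\}.$$

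Equip $\Omega=[K]\times(0,1)$ with the product $|\cdot|$ of the counting and Lebesgue measures, and put $\Omega_b=\{(k,u):u<b_k\}$. For any non-decreasing $\varphi:\mathbb R\to[0,1]$, define
$$g(k,u)=\sum_s\pi_s\,\varphi(q_{k,s}(u)),\qquad C_\varphi(\Gamma)=\mathbb E\sum_{k\in\Gamma(X,S)}\varphi(f_k(X,S)).$$
When $\varphi$ is the link of Assumption 2, we have $C_\varphi=C$ and $\int_\Omega g=1$.

**Proposition 2.2.** Suppose Assumption 1 holds. If $\Gamma$ is DP-fair with inclusion rates $b_k=\mathbb P(k\in\Gamma(X,S))$, then
$$C_\varphi(\Gamma)\le C_\varphi(\Gamma_b)=\int_{\Omega_b}g.$$

If $\varphi$ is known, the oracle is thus obtained by keeping the part of $\Omega$ of measure $\beta$ on which $g$ is largest. The difficulty is that the ordering of $\Omega$ by $g$ depends on $\varphi$.

## 3 The Optimal Label-Free Procedure

### 3.1 Main result

Let $0=v_0<v_1<\dots<v_n=1$ be the distinct values of $\pi(T)$ for $T\subseteq[m]$. We call them *levels*. For $\rho\in(0,1]$, $\varepsilon\ge0$ and a level $u$, define
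$$\Psi(u)=\max\ \sum_{\ell=1}^L\Big[\rho\Big(1-\frac{u_{\ell-1}}{u_\ell}\Big)-\varepsilon\Big].\tag{1}$$
The maximum is over $L\ge0$ and over chains of levels $u=u_0<u_1<\dots<u_L$. Set
$$\Lambda_\pi(\rho,\varepsilon)=\Psi(0),\qquad H(\pi)=\sum_{j=1}^n\Big(1-\frac{v_{j-1}}{v_j}\Big).$$

**Theorem 3.1.** Let $\beta>0$, $\rho\in(0,1]$ and $\varepsilon\ge0$.

(i) For every $\pi$, the procedure of Section 3.2 achieves $(\Lambda_\pi(\rho,\varepsilon),\rho,\varepsilon)$.

(ii) Suppose that $\varepsilon=0$, or that $\pi$ is uniform and $\beta$ is a multiple of $m$. If a label-free procedure achieves $(\alpha,\rho,\varepsilon)$, then $\alpha\ge\Lambda_\pi(\rho,\varepsilon)$.

In the instances that prove (ii), the links are strictly increasing on the range of $f$, and the true probabilities have continuous distributions. The lower bound therefore also applies, in the setting of CDH, to any method that receives the true $p$ but uses only its order. This includes methods that combine the unconstrained oracles of all sizes.

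**Corollary 3.2.** For every $\pi$ and $\beta$:

(i) the least size factor with which a label-free procedure can guarantee $R(\Gamma)\le R^*_\beta$ is $H(\pi)$;

(ii) at size $\beta$, the largest fraction of $C^*_\beta$ that it can guarantee is $1/H(\pi)$.

Moreover, $H(\pi)\le\min\{m,\ 1+\ln(1/\pi_{\min})\}$. For uniform $\pi$, $H(\pi)=H_m=\sum_{j\le m}1/j$. For two groups with $\pi_1\le\pi_2$, $H(\pi)=2-\pi_1^2/\pi_2$.

**Corollary 3.3.** Let $\pi$ be uniform, $\beta$ a multiple of $m$, and $\alpha\ge1$. The least $\varepsilon\ge0$ for which a label-free procedure of size at most $\alpha\beta$ can guarantee $R(\Gamma)\le R^*_\beta+\varepsilon$ is
$$\varepsilon_m(\alpha)=\max_{L\ge1}\ \max_{1\le j_1<\dots<j_L\le m}\Big(1-\frac1L\Big[\alpha+\sum_{\ell=2}^L\frac{j_{\ell-1}}{j_\ell}\Big]\Big)_+ .$$
In particular, $\varepsilon_m(1)=\frac12(1-\frac1m)$ for $m\le9$. For fixed $\alpha$ and $m\to\infty$,
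$$1-\varepsilon_m(\alpha)\sim\alpha\,\frac{\ln\ln m}{\ln m}.$$

Thus a factor $H_m\approx\ln m$ removes the excess risk entirely, while any constant factor leaves a worst-case excess risk tending to one.

### 3.2 Description of the procedure

**Step 1: one aggregate score per level.** For $j\in[n]$, let
$$Q_j(k,u)=\max_{T:\ \pi(T)\ge v_j}\ \min_{s\in T}\ q_{k,s}(u).$$
For uniform $\pi$, this is the $j$-th largest of $q_{k,1}(u),\dots,q_{k,m}(u)$.

**Step 2: threshold each aggregate at size $\beta$.** Choose $t_j$ with $|\{Q_j>t_j\}|\le\beta\le|\{Q_j\ge t_j\}|$. Since $Q_j$ is non-increasing in $u$, both sets are of the form $\Omega_b$ up to null sets. Interpolating between them gives $b^{(j)}\in[0,1]^K$ such that $\sum_kb^{(j)}_k=\beta$ and, up to null sets,
$$\{Q_j>t_j\}\subseteq\Omega_{b^{(j)}}\subseteq\{Q_j\ge t_j\}.\tag{2}$$

**Step 3: combine the inclusion rates.** Return $\Gamma_b$, where
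$$b_k=\min\Big\{1,\ \sum_{j=1}^nw_j\,b^{(j)}_k\Big\},\qquad w_j=\Psi(v_{j-1})-\Psi(v_j).$$

For $(\rho,\varepsilon)=(1,0)$, the weights are $w_j=1-v_{j-1}/v_j$, which is $1/j$ for uniform $\pi$. We call this case the *harmonic procedure*. It performs $n$ thresholdings, where $n=m$ for equal groups, $n\le3$ for two groups, and $n<2^m$ in general.

### 3.3 The obstruction

The smallest case shows the idea of the lower bound. Take two equal groups, $\beta=2$, four labels and uninformative features, and ignore ties. In group $s\in\{1,2\}$, the score ranks label $s$ first, labels $3$ and $4$ next, and the remaining label last. Two links fit this order:

- label $s$ has probability $1$, and the oracle $\{1,2\}$ has coverage $1$;
- labels $s,3,4$ have probability $1/3$ each, and the oracle $\{3,4\}$ has coverage $2/3$.

Consider a fair classifier with average inclusion rate $y_1$ on $\{1,2\}$ and $y_2$ on $\{3,4\}$. Its coverages under the two links are $y_1$ and $(y_1+2y_2)/3$. Matching both oracles forces $y_1=1$ and $y_2\ge1/2$, hence a size of at least $3=H_2\beta$.

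**Remark 3.4.** The logarithmic price relies on scores being comparable across groups. If each group has its own unknown link $\varphi_s$, the least factor is $m$.

For sufficiency, apply Step 2 to each function $(k,u)\mapsto q_{k,s}(u)$ and take the coordinatewise maximum of the $m$ rate vectors. In each group, this covers at least as much as any rate vector of sum at most $\beta$.

For necessity, take $X$ uniform on $[0,1]$ and independent of $S$, disjoint blocks $B_1,\dots,B_m$ of $\lceil\beta\rceil$ labels, and $f_k(x,s)=x+2\cdot\mathbf 1\{k\in B_s\}$. In scenario $i$, let $Y$ be uniform on $B_i$ in group $i$ and uniform on $[K]$ in the other groups. To match the oracle there, a fair classifier of size at most $\alpha\beta$ needs total inclusion rate $\beta-O(1/K)$ on $B_i$. Summing over $i$ and letting $K\to\infty$ gives $\alpha\ge m$.

## 4 Data-Driven Procedure

### 4.1 Procedure

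We now drop Assumption 2, so the score may be any fixed function satisfying Assumption 1. We take $\pi$ as known and observe $N_s\ge1$ independent unlabeled points from each group $s$.

For $u\in(0,1]$, let $\hat q_{k,s}(u)$ be the $\lceil uN_s\rceil$-th largest observed value of $f_k$ in group $s$, and let $\hat q_{k,s}(0)=+\infty$. Run the harmonic procedure on the functions $\hat q_{k,s}$ to obtain $\hat b$, and return
$$\widehat\Gamma(x,s)=\{k:\ f_k(x,s)\ge\hat q_{k,s}(\hat b_k)\}.$$

### 4.2 Rates of Convergence

Let $\delta_N=K\sum_s\pi_s/\sqrt{N_s}$. If $N_s=\pi_sN$ for all $s$, then $\delta_N\le K\sqrt{m/N}$.

**Theorem 4.1.** Under Assumption 1,
$$\mathbb E\,\mathcal U(\widehat\Gamma)\le\sqrt{\frac{2\ln(2eKm)}{\min_sN_s}},\qquad\mathbb E\,\mathcal T(\widehat\Gamma)\le H(\pi)\beta+\delta_N,$$
and
$$\mathbb E\,R(\widehat\Gamma)-R^*_\beta\ \le\ 3\delta_N+\inf_\varphi\ \mathbb E\sum_{k=1}^K\big|p_k(X,S)-\varphi(f_k(X,S))\big|,$$
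where the infimum is over non-decreasing $\varphi:\mathbb R\to[0,1]$.

The last term is the error of the score after its best monotone recalibration. No bound of this form holds with a smaller size factor, even if fairness is only asymptotic.

**Proposition 4.2.** Fix $\pi$ and $\beta$. Let $\widehat\Gamma'$ be any estimator, possibly randomized, built from $f$, $\pi$, $\beta$ and the unlabeled samples. Suppose that on every instance, as $\min_sN_s\to\infty$,
$$\mathbb E\,\mathcal U(\widehat\Gamma')\to0,\qquad\limsup\mathbb E\,\mathcal T(\widehat\Gamma')\le\alpha\beta,\qquad\limsup\mathbb E\,R(\widehat\Gamma')\le R^*_\beta .$$
Then $\alpha\ge H(\pi)$.

## 5 The Two-Step Procedure

Run at size $\beta'<K$, the size-to-fairness method of CDH picks $t$ with $\sum_{k,s}\pi_s\bar F_{k,s}(t)=\beta'$. It returns $\widetilde\Gamma_{\beta'}=\Gamma_b$, where $b_k=\sum_s\pi_s\bar F_{k,s}(t)$.

**Theorem 5.1.** Let $\beta'\ge\beta$ and $\rho\in[\pi_{\min},1]$. On every instance with $K>\beta'$,
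$$\rho\,C^*_\beta-C(\widetilde\Gamma_{\beta'})\le\sum_s\pi_s(\rho-\pi_s)_+ .$$
If $\beta\ge m$, the right-hand side is the supremum of the left-hand side over $K$ and instances, even among those with $f=p$.

For $\beta\ge m$, the worst-case excess risk is therefore $1-\sum_s\pi_s^2$, and the worst-case fraction of the oracle's coverage is $\pi_{\min}$. Neither improves with $\beta'$, so no size factor lets this method match the oracle.

The table compares these exact worst-case values with the optimal ones, for $\beta$ a multiple of $m$.

| Groups | Coverage fraction at size $\beta$ (two-step / optimal) | Excess risk at size $\beta$ (two-step / optimal) | Optimal size factor to match the oracle |
|---|---|---|---|
| 2 equal | 0.500 / 0.667 | 0.500 / 0.250 | 1.500 |
| 4 equal | 0.250 / 0.480 | 0.750 / 0.375 | 2.083 |
| 9 equal | 0.111 / 0.353 | 0.889 / 0.444 | 2.829 |
| $\pi=(0.1,0.9)$ | 0.100 / 0.503 | 0.180 / not determined | 1.989 |

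## 6 Conclusion

Without fairness, calibration plays no role in size-constrained classification. Under demographic parity it is worth exactly a factor $H(\pi)$ in size, and a weighted sum of thresholding rules attains this factor. The lower bound concerns unlabeled post-processing, so it does not apply when labeled data are available to estimate the link.

One case remains open. For $\varepsilon>0$, we proved $\Lambda_\pi(\rho,\varepsilon)$ optimal only for equal groups and $\beta$ a multiple of $m$. Theorem 5.1 shows that it is not optimal for very unequal groups, where a small group can contribute only a small additive loss.

---

# Appendix

Throughout, $d_j=v_j-v_{j-1}$ and $\Phi_{k,s}(a)=\int_0^a\varphi(q_{k,s}(u))\,du$. Each $\Phi_{k,s}$ is concave, non-decreasing and $1$-Lipschitz, and it vanishes at $0$.

## A Technical Results

**Lemma A.1 (Weights).** The weights $w_j$ are nonnegative and sum to $\Lambda_\pi(\rho,\varepsilon)$. For all $J\in[n]$ and $I\subseteq[J]$,
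$$v_J\sum_{j\in I}w_j\ \ge\ \rho\sum_{j\in I}d_j-\varepsilon v_J.\tag{3}$$

*Proof.* The sum of the weights is $\Psi(0)-\Psi(1)=\Psi(0)$. Separating the first step of the chain in (1) gives
$$\Psi(u)=\max\Big\{0,\ \max_{v>u}\big[\rho(1-u/v)-\varepsilon+\Psi(v)\big]\Big\},\tag{4}$$
where $v$ ranges over levels.

We claim that the restriction $v>u$ can be relaxed to $v>0$. It suffices to show that, for levels $0<v\le u$,
$$\Psi(v)\le\Psi(u)+\rho\,(u-v)/v.\tag{5}$$
Take an optimal chain $v=u_0<\dots<u_L$, and let $i$ be the last index with $u_i\le u$. Its first $i$ terms sum to at most $\rho(u_i-v)/v$. If $i=L$, then (5) follows from $\Psi(u)\ge0$. Otherwise, the remaining terms exceed the value of the chain $u<u_{i+1}<\dots<u_L$ by $\rho(u-u_i)/u_{i+1}\le\rho(u-u_i)/v$. This gives (5) again.

Hence $\Psi$ is the restriction to the levels of a maximum of non-increasing affine functions of $u$. It is non-increasing and convex. So $w_j\ge0$, and $w_j/d_j$ is non-increasing in $j$.

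The sum $\sum_{j\in I}(\rho d_j-v_Jw_j)$ is largest for $I=\{j\le J:\ w_j/d_j<\rho/v_J\}$. If this set is empty, (3) holds. Otherwise it equals $\{i+1,\dots,J\}$ for some $i<J$, and (4) gives
$$\sum_{j\in I}w_j=\Psi(v_i)-\Psi(v_J)\ge\rho\,\frac{v_J-v_i}{v_J}-\varepsilon .$$
This is (3). ∎

**Lemma A.2 (One rate vector for all links).** Let $q_{k,s}:(0,1)\to\mathbb R$ be arbitrary non-increasing functions, and let $b$ be the vector computed from them in Section 3.2. For every non-decreasing $\varphi:\mathbb R\to[0,1]$ and every measurable $A\subseteq\Omega$ with $|A|\le\beta$,
$$\int_{\Omega_b}g\ \ge\ \rho\int_Ag-\varepsilon\int_\Omega g.$$

*Proof.* Put $A_j=\Omega_{b^{(j)}}$ and $\chi=\min\{1,\sum_jw_j\mathbf 1_{A_j}\}$. We have $0\le\chi\le1$ and $\int_0^1\chi(k,u)\,du\le b_k$. Since $g(k,\cdot)$ is nonnegative and non-increasing,
$$\int_{\Omega_b}g\ge\int_\Omega\chi g.\tag{6}$$

For $t\in[0,1)$, let
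$$\nu_t(k,u)=\pi\big(\{s:\varphi(q_{k,s}(u))>t\}\big).$$
Then $g=\int_0^1\nu_t\,dt$. The values of $\nu_t$ are levels, so $\nu_t=\sum_jd_j\mathbf 1_{E_j}$ with $E_j=\{\nu_t\ge v_j\}$.

Since $\varphi$ commutes with finite maxima and minima, $E_j=\{\varphi(Q_j)>t\}$. By (2), up to null sets, $A_j\subseteq E_j$ if $\varphi(t_j)>t$, and $E_j\subseteq A_j$ otherwise. In both cases,
$$|A_j\cap E_j|=\min\{\beta,|E_j|\}\ge|A\cap E_j|.$$
Therefore
$$\int_A\nu_t\le\int_\Omega\sum_jd_j\mathbf 1_{A_j\cap E_j}.\tag{7}$$

We next show that, at every $\omega\in\Omega$,
$$\chi\,\nu_t\ \ge\ \rho\sum_jd_j\mathbf 1_{A_j\cap E_j}-\varepsilon\,\nu_t.\tag{8}$$
Write $\nu_t(\omega)=v_J$ and $I=\{1\le j\le J:\ \omega\in A_j\}$. The sum in (8) equals $\sum_{j\in I}d_j$, which is at most $v_J$. So (8) holds if $J=0$ or $\chi(\omega)=1$. In the remaining case, $\chi(\omega)\ge\sum_{j\in I}w_j$, and (8) follows from (3).

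Integrating (8) over $\Omega$ and using (7) gives $\int_\Omega\chi\nu_t\ge\rho\int_A\nu_t-\varepsilon\int_\Omega\nu_t$. Integrate over $t$ and apply (6). ∎

The next lemma turns idealized scenarios into instances that share one score. Let $B_1,\dots,B_L$ partition $[K_0]$ into nonempty blocks. Let $T_k\subseteq[m]$ be nonempty for each $k\le K_0$, and let $h_1,\dots,h_L>0$. Define
$$\bar p^{(i)}_k(s)=h_i\,\mathbf 1\{k\in B_1\cup\dots\cup B_i,\ s\in T_k\},$$
with $\bar p^{(i)}_k=0$ for $k>K_0$.

**Lemma A.3 (Realization).** Suppose that $\sum_k\bar p^{(i)}_k(s)\le1$ for all $i,s$. Let $\eta\in(0,1)$ and $M_0>0$, and let $X$ be uniform on $[0,1]$ and independent of $S$. There are $K>\max\{K_0,M_0\}$ and class probabilities $p^{(1)},\dots,p^{(L)}$ on $[K]$ such that, with $f=p^{(1)}$:

(a) $|p^{(i)}_k(x,s)-\bar p^{(i)}_k(s)|\le\eta$ for all $i,k,x,s$;

(b) each $p^{(i)}_k(X,s)$ has a continuous distribution, and $p^{(i)}_k=\varphi_i\circ f_k$ for a non-decreasing $\varphi_i:\mathbb R\to[0,1]$ that is strictly increasing on the range of $f$;

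(c) for some $\zeta>0$, more than $M_0$ labels have a score above $\zeta$ at every $(x,s)$, while $f_k(x,s)\le\zeta$ whenever $k\le K_0$ and $s\notin T_k$.

*Proof.* Let $\delta=\eta/3$, and fix an integer $M>\max\{M_0,K_0L/\delta\}$. For each $s\in[m]$, add $M^s$ new labels attached to group $s$. This defines $K$. We assign each pair $(k,s)$ a tier $\tau(k,s)$, and each tier a value $c^{(i)}_\tau$ in scenario $i$.

- If $k\in B_\ell$ and $s\in T_k$, the tier is $\ell$, with value $c^{(i)}_\ell=(1-2\delta)h_i\mathbf 1\{\ell\le i\}+\delta/(K_0\ell)$. In group $s$, these values sum to $1-r^{(i)}_s$ for some $r^{(i)}_s\in[\delta,1]$.
- If $k$ is a new label attached to $s$, the tier is $L+s$, with value $r^{(i)}_s/M^s$.
- Every other pair has tier $L+m+1$ and value $0$.

The values sum to one in each group. They are strictly decreasing in the tier for every $i$, because $1/M<\delta/(K_0L)\le\delta$.

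Let $\xi_1(x)=x$ and $\xi_k(x)=(1-x)/(K-1)$ for $k\ge2$, so that $\sum_k\xi_k=1$. Define
$$p^{(i)}_k(x,s)=(1-\zeta)\,c^{(i)}_{\tau(k,s)}+\zeta\,\xi_k(x).$$
Choose $\zeta\in(0,\delta)$ so small that, for each $i$, the intervals $(1-\zeta)c^{(i)}_\tau+[0,\zeta]$ are disjoint.

The values $c^{(i)}$ are within $2\delta$ of $\bar p^{(i)}$, which gives (a). Each $p^{(i)}_k(X,s)$ is uniform on an interval. The tier intervals are ordered in the same way in all scenarios. So we may let $\varphi_i$ translate each interval of scenario $1$ onto the corresponding interval of scenario $i$, interpolate linearly between intervals, and be constant beyond them. This gives (b).

Finally, the last tier has scores in $[0,\zeta]$, and the $M^s$ labels attached to $s$ have scores above $\zeta$ in group $s$. This gives (c). ∎

## B Proofs of Sections 2 and 3

**Proof of Proposition 2.2.** Write $\mathbb P_s$ and $\mathbb E_s$ for probability and expectation given $S=s$. If $U$ is uniform on $(0,1)$, then $q_{k,s}(U)$ has the law of $f_k$ under $\mathbb P_s$. Since $\varphi\circ q_{k,s}$ is non-increasing,
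$$\Phi_{k,s}(a)=\int_0^1\min\{a,\ \mathbb P_s(\varphi(f_k)>t)\}\,dt.\tag{9}$$
On the other hand,
$$\mathbb E_s\big[\varphi(f_k)\mathbf 1\{k\in\Gamma\}\big]=\int_0^1\mathbb P_s(\varphi(f_k)>t,\ k\in\Gamma)\,dt\le\Phi_{k,s}(b_k).$$
Equality holds for $\Gamma_b$, because the two events are then nested. Multiply by $\pi_s$ and sum over $k$ and $s$. ∎

**Proof of Theorem 3.1 (i).** The classifier $\Gamma_b$ is DP-fair. Its size is at most $\beta\sum_jw_j=\beta\Lambda_\pi(\rho,\varepsilon)$.

Let $\Gamma'$ be DP-fair, with rates $b'$ and size at most $\beta$. Proposition 2.2 and Lemma A.2 with $A=\Omega_{b'}$ give
$$C(\Gamma_b)=\int_{\Omega_b}g\ \ge\ \rho\int_{\Omega_{b'}}g-\varepsilon\ \ge\ \rho\,C(\Gamma')-\varepsilon .$$
Take the supremum over $\Gamma'$. ∎

**Proof of Theorem 3.1 (ii).** Fix a chain of levels $0=u_0<u_1<\dots<u_L$ with $L\ge1$. We show that $\alpha$ is at least the value of this chain in (1).

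*The scenarios.* Take blocks $B_1,\dots,B_L$ of $\lceil\beta\rceil$ labels each, and sets $T_k$ with $\pi(T_k)=u_\ell$ for $k\in B_\ell$.

- If $\varepsilon=0$, any such sets will do, and we put $h_i=1/(L\lceil\beta\rceil)$.
- Otherwise, $\pi$ is uniform and $m$ divides $\beta$. In block $B_\ell$, use each of the $m$ cyclic shifts of $\{1,\dots,mu_\ell\}$ exactly $\beta/m$ times. Every group then lies in $\beta u_\ell$ of these sets. Put $h_i=1/(\beta\sum_{\ell\le i}u_\ell)$.

In both cases, $\sum_k\bar p^{(i)}_k(s)\le1$, $h_i\ge h_L$, and
$$\frac{\varepsilon}{\beta h_i}=\varepsilon\sum_{\ell\le i}u_\ell.\tag{10}$$
Lemma A.3 with $M_0=\beta$ gives $L$ instances with the same score and the same law of $(X,S)$. We write $C^{(i)}$ and $C^{*(i)}_\beta$ for coverages in instance $i$.

*The oracle.* Output $B_i$ when $X\le\beta/\lceil\beta\rceil$, and $\emptyset$ otherwise. This classifier is DP-fair and has size $\beta$. By (a),
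$$C^{*(i)}_\beta\ge\beta(h_iu_i-\eta).\tag{11}$$

*An arbitrary classifier.* For any $\Gamma$, put
$$y_\ell=\frac1\beta\sum_{k\in B_\ell}\mathbb P(k\in\Gamma),\qquad z_i=\sum_{\ell\le i}u_\ell\,y_\ell .$$
We have $\mathbb P_s(k\in\Gamma)\le\mathbb P(k\in\Gamma)+\mathcal U(\Gamma)$ and $\sum_k\bar p^{(i)}_k(s)\le1$. Together with (a), this gives
$$C^{(i)}(\Gamma)\le\beta h_iz_i+\mathcal U(\Gamma)+\eta\,\mathcal T(\Gamma).\tag{12}$$

*Combining the scenarios.* A label-free procedure returns the same DP-fair $\Gamma$ on all $L$ instances. If it achieves $(\alpha,\rho,\varepsilon)$, then (10)–(12) give, for every $i$,
$$z_i\ \ge\ \rho u_i-\varepsilon\sum_{\ell\le i}u_\ell-\frac{\eta(1+\alpha)}{h_L}.\tag{13}$$

Let $\lambda_i=1/u_i-1/u_{i+1}$ for $i<L$, and $\lambda_L=1/u_L$. These numbers are positive, and $\sum_{i\ge\ell}\lambda_i=1/u_\ell$. Exchanging the order of summation yields
$$\sum_i\lambda_iz_i=\sum_\ell y_\ell,\qquad\sum_i\lambda_iu_i=\sum_\ell\frac{u_\ell-u_{\ell-1}}{u_\ell},\qquad\sum_i\lambda_i\sum_{\ell\le i}u_\ell=L.$$
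Multiply (13) by $\lambda_i$ and sum over $i$. Since $\sum_\ell y_\ell\le\mathcal T(\Gamma)/\beta\le\alpha$,
$$\alpha\ \ge\ \sum_{\ell=1}^L\Big[\rho\Big(1-\frac{u_{\ell-1}}{u_\ell}\Big)-\varepsilon\Big]-\frac{\eta(1+\alpha)}{h_Lu_1}.$$
Let $\eta\to0$ and maximize over chains. ∎

**Proof of Corollary 3.2.** For levels $v_i<v_J$, we have $1-v_i/v_J\le\sum_{i<j\le J}d_j/v_j$. When $\varepsilon=0$, the chain through all remaining levels is therefore optimal in (1). So $\Lambda_\pi(\rho,0)=\rho H(\pi)$ and $w_j=\rho d_j/v_j$. Claims (i) and (ii) follow from Theorem 3.1.

Since $v_1=\pi_{\min}$ and $d_j/v_j\le\ln(v_j/v_{j-1})$ for $j\ge2$, we get $H(\pi)\le1+\ln(1/\pi_{\min})$.

For the other bound, order $\pi_1\le\dots\le\pi_m$ and let $\sigma_i=\pi_1+\dots+\pi_i$. A set of mass greater than $\sigma_{i-1}$ contains an index at least $i$. Hence every level in $(\sigma_{i-1},\sigma_i]$ is at least $\pi_i$. The increments $d_j$ of these levels sum to $\pi_i$, so they contribute at most $1$ to $H(\pi)$. Thus $H(\pi)\le m$.

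The two closed forms follow by listing the levels. ∎

**Proof of Corollary 3.3.** By Theorem 3.1, $(\alpha,1,\varepsilon)$ is achievable exactly when every chain $1\le j_1<\dots<j_L\le m$ satisfies
$$L-\sum_{\ell\ge2}j_{\ell-1}/j_\ell-L\varepsilon\le\alpha.$$
This gives the formula. For $L\ge2$, put $r=m^{-1/(L-1)}$. The AM–GM inequality gives $\sum_{\ell\ge2}j_{\ell-1}/j_\ell\ge(L-1)r$.

*The case $\alpha=1$, $m\le9$.* The chain $(1,m)$ gives $\frac12(1-\frac1m)$, which is the best value for $L\le2$. A longer chain gives at most $\frac{L-1}L(1-r)$. Since $1-\frac1m=(1-r)\sum_{i=0}^{L-2}r^i$, it suffices to check that $\sum_{i=0}^{L-2}r^i\ge2(L-1)/L$.

- For $L=3$, $r\ge1/3$ and the sum is at least $4/3$.
- For $L=4$, $r>0.48$ and the sum exceeds $3/2$.
- For $L\ge5$, $r>0.57$ and the sum exceeds $2$.

*The limit $m\to\infty$.* Take $j_\ell=a^{\ell-1}$, with $a=\lceil\ln m\rceil$ and $L=1+\lfloor\ln m/\ln a\rfloor$. This gives
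$$1-\varepsilon_m(\alpha)\le\frac\alpha L+\frac1a=(\alpha+o(1))\frac{\ln\ln m}{\ln m}.$$
Conversely, fix $\theta>0$. If $L-1\le(1+\theta)\ln m/\ln\ln m$, then
$$\frac\alpha L\ge\frac{\alpha-o(1)}{1+\theta}\cdot\frac{\ln\ln m}{\ln m}.$$
Otherwise, $\frac{L-1}Lr\ge\frac12(\ln m)^{-1/(1+\theta)}$, which is of larger order. Let $\theta\to0$. ∎

## C Proofs of Section 4

**Proof of Theorem 4.1.** Let $D_{k,s}$ be the Kolmogorov distance between the empirical and true laws of $f_k$ in group $s$, and let $D=\sum_{k,s}\pi_sD_{k,s}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(D_{k,s}>t)\le2e^{-2N_st^2}$. Integrating this bound, with a union bound for the maximum, gives
$$\mathbb ED_{k,s}^2\le\frac1{N_s},\qquad\mathbb E\max_{k,s}D_{k,s}^2\le\frac{\ln(2eKm)}{2\min_sN_s}.$$
In particular, $\mathbb ED\le\delta_N$.

*Constraints.* Let $r_{k,s}$ be the true inclusion rate of label $k$ in group $s$ under $\widehat\Gamma$. If $\hat b_k=0$, then $r_{k,s}=0$. Otherwise, let $z=\hat q_{k,s}(\hat b_k)$. The empirical mass of $(z,\infty)$ is at most $\hat b_k$, and that of $[z,\infty)$ is at least $\hat b_k$. Both half-lines have true mass $r_{k,s}$. Hence $|r_{k,s}-\hat b_k|\le D_{k,s}$, and
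$$\mathcal U(\widehat\Gamma)\le2\max_{k,s}D_{k,s},\qquad\mathcal T(\widehat\Gamma)\le H(\pi)\beta+D.$$
Taking expectations gives the first two bounds.

*Risk.* Fix a non-decreasing $\varphi$ and a DP-fair $\Gamma'$ with rates $b'$ and size at most $\beta$. Write $\Phi(b)=\sum_{k,s}\pi_s\Phi_{k,s}(b_k)$, and let $\widehat\Phi$ be the same quantity built from $\hat q$.

Identity (9) also holds for the empirical laws. Each set $\{\varphi>t\}$ is a half-line, the empty set or $\mathbb R$. Hence $|\widehat\Phi(b)-\Phi(b)|\le D$ for all $b$. Proposition 2.2 and Lemma A.2, applied to $\hat q$, give
$$C_\varphi(\Gamma')\le\Phi(b')\le\widehat\Phi(b')+D\le\widehat\Phi(\hat b)+D\le\Phi(\hat b)+2D\le C_\varphi(\widehat\Gamma)+3D.$$
The last step uses $C_\varphi(\widehat\Gamma)=\sum_{k,s}\pi_s\Phi_{k,s}(r_{k,s})$ and the Lipschitz property.

Since the indicators of $k\in\Gamma'$ and $k\in\widehat\Gamma$ differ by at most $1$,
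$$C(\Gamma')-C(\widehat\Gamma)\le C_\varphi(\Gamma')-C_\varphi(\widehat\Gamma)+\mathbb E\sum_k|p_k-\varphi(f_k)|.$$
Take expectations over the sample, then optimize over $\Gamma'$ and $\varphi$. ∎

**Proof of Proposition 4.2.** Use the instances from the proof of Theorem 3.1 (ii), with $\rho=1$, $\varepsilon=0$ and the chain of all levels. The estimator has the same law on all of them.

Taking expectations in (12) and using (11) gives
$$\liminf\mathbb Ez_i\ge u_i-\eta(1+\alpha)/h_L.$$
Moreover, $\sum_i\lambda_i\mathbb Ez_i\le\mathbb E\,\mathcal T(\widehat\Gamma')/\beta$. Hence $\alpha\ge H(\pi)-\eta(1+\alpha)/(h_Lu_1)$. Let $\eta\to0$. ∎

## D Proof of Section 5

**Proof of Theorem 5.1.** *Upper bound.* Let $\Gamma^0=\{k:f_k\ge t\}$ be the classifier of the first step, and let $a_{k,s}=\bar F_{k,s}(t)$. The coverage of $\Gamma^0$ in group $s$ is $C_s=\sum_k\Phi_{k,s}(a_{k,s})\in[0,1]$.

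For any $\Gamma$, we have pointwise
$$(p_k-\varphi(t))\big(\mathbf 1\{k\in\Gamma^0\}-\mathbf 1\{k\in\Gamma\}\big)\ge0 .$$
Summing over $k$ and taking expectations shows that $C(\Gamma^0)\ge C(\Gamma)$ whenever $\mathcal T(\Gamma)\le\beta'$. Thus $C^*_\beta\le\sum_s\pi_sC_s$.

Since $b_k\ge\pi_sa_{k,s}$, monotonicity and concavity give $\Phi_{k,s}(b_k)\ge\pi_s\Phi_{k,s}(a_{k,s})$. So $C(\widetilde\Gamma_{\beta'})\ge\sum_s\pi_s^2C_s$, and
$$\rho\,C^*_\beta-C(\widetilde\Gamma_{\beta'})\le\sum_s\pi_s(\rho-\pi_s)C_s\le\sum_s\pi_s(\rho-\pi_s)_+ .$$

*Sharpness.* Number the groups so that $\{s:\pi_s\le\rho\}=[K_0]$. This set is nonempty because $\rho\ge\pi_{\min}$. Apply Lemma A.3 with $L=1$, $B_1=[K_0]$, $T_k=\{k\}$, $h_1=1$ and $M_0=\beta'$. The resulting instance has $f=p$.

The constant classifier $[K_0]$ is DP-fair and has size at most $m\le\beta$. Hence $C^*_\beta\ge\sum_{k\le K_0}\pi_k-\eta$.

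By (c), the first-step threshold exceeds $\zeta$, since otherwise $\Gamma^0$ would have size greater than $\beta'$. So $\Gamma^0$ lists a label $k\le K_0$ only in group $k$, and $b_k\le\pi_k$. By (a),
$$C(\widetilde\Gamma_{\beta'})\le\sum_{k\le K_0}\pi_k^2+\eta\beta'.$$
Therefore
$$\rho\,C^*_\beta-C(\widetilde\Gamma_{\beta'})\ge\sum_s\pi_s(\rho-\pi_s)_+-\eta(1+\beta').$$
Let $\eta\to0$. ∎
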